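\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact range of line search determined extrapolation\\ in the preconditioned DC algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Sun proved global convergence of a preconditioned difference-of-convex (DC) algorithm in which the extrapolation parameter is a particular function $B$ of the step $\lambda$ accepted by a non-monotone line search. We determine all functions that can be used. In dimension at least two, the algorithm converges on every definable problem whose concave part has a Lipschitz gradient if and only if $B(0)<1$ and there is $\tau\in[1,2]$ such that $(1+\lambda)^2B(\lambda)^2\le\tau(2-\tau+2\kappa\lambda)$ for every possible step $\lambda$. Here $\kappa$ is the Armijo constant divided by the norm of the preconditioning weight. If these inequalities are strict, convergence holds under the Kurdyka--\L ojasiewicz property even when both DC components are nonsmooth. If no such $\tau$ exists, there is a polynomial problem on which the iterates stay away from all critical points, for an open set of initial points. We also give a convergence criterion for singular, indefinite and nonsymmetric weights.
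\end{abstract}

\paragraph{MSC codes.} 65K10, 65F08, 90C26, 49J52.

\section{Introduction}\label{sec:intro}

Consider the DC program
\begin{equation}\label{eq:problem}
\min_{x\in X}\ E(x):=f(x)+g_1(x)-g_2(x)
\end{equation}
on a finite-dimensional Hilbert space $X$. Throughout, $f$ is convex with an $L$-Lipschitz gradient, $g_1$ is proper, closed and convex, $g_2$ is finite and convex, and $E$ is level-bounded.

Extrapolation and line search are two standard ways to accelerate the DC algorithm (DCA). Wen, Chen and Pong \cite{WCP} analyzed the proximal DCA with extrapolation parameters satisfying $\sup_n\beta_n<1$. Their convergence theorem was extended to nonsmooth $g_2$ in \cite{LPT}, to preconditioned subproblems in \cite{DS}, and to Bregman distances in \cite{PL}. A line search beyond the DCA point is used in the boosted DCA \cite{AFV,AV} and in its variants \cite{FSS,APT,LQZ}.

Zhang and Sun \cite{ZS} combined the two devices. If the line search accepts the step $\lambda_n$, with $\lambda_n=0$ in case of failure, their line search determined extrapolation (LSDE) is
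\begin{equation}\label{eq:LSDE}
\beta_{n+1}=\frac1{1+b_1+\lambda_n}\quad\text{if }\lambda_n>0,
\qquad \beta_{n+1}=b_2\quad\text{if }\lambda_n=0,
\end{equation}
with small constants $b_1>0$ and $b_2\ge0$. Their main result \cite[Theorem 1]{ZS} gives finite length and convergence to a critical point. It assumes a symmetric positive definite weight $M$, a Lipschitz gradient $\nabla g_1$ and a Kurdyka--\L ojasiewicz (KL) property. In \cite[Theorem 3]{ZS} smoothness is imposed on $g_2$ instead. Both proofs rest on the bound $\sup_n(1+\lambda_n)\beta_{n+1}<1$.

Our main contribution is to replace this bound by a necessary and sufficient condition. Let $\Lambda$ be the set of possible steps, $\eta$ the Armijo constant and $\kappa=\eta/\|M\|$. For a rule $\beta_{n+1}=B(\lambda_n)$, consider the condition
\begin{equation}\label{eq:P}
\exists\,\tau\in[1,2]\quad\forall\,\lambda\in\Lambda:\qquad
(1+\lambda)^2B(\lambda)^2\le\tau(2-\tau+2\kappa\lambda).\tag{P}
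\end{equation}
If the inequalities are strict, we prove convergence under a KL assumption, with no smoothness of $g_1$ or $g_2$ (Theorems \ref{thm:main} and \ref{thm:alg2}). The bound of \cite{ZS} corresponds to $\tau=1$ with the term $2\kappa\lambda$ omitted. Equality is allowed when $B(0)<1$ and $g_2$ is definable with a Lipschitz gradient (Theorem \ref{thm:boundary}), although the natural energy then gives no sufficient decrease at individual steps. If $\dim X\ge2$, every remaining rule fails on some smooth semialgebraic problem. This classifies the convergent rules for each $M$ and each choice of line search parameters (Theorem \ref{thm:exact}).

The gain depends on $\kappa$. For $M=I$, $\eta=1.9$ and $\lambda_n=2$, rule \eqref{eq:LSDE} gives $\beta_{n+1}<1/3$, while $\tau=1$ allows $\beta_{n+1}=0.97$. As $\kappa\to0$, the factor $1/(1+\lambda_n)$ becomes optimal. Theorem \ref{thm:main} also covers weights that are not symmetric positive definite, such as those produced by Gauss--Seidel sweeps.

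Several of our tools have earlier sources. Nonsmooth $g_2$ is handled through its conjugate, as in \cite{BB,LPT,APT}. The KL argument follows \cite{AB,ABS}, but works with tails of a square-summable series, in the spirit of \cite{FS}. The parameter $\tau$ is found by a storage function argument of the kind introduced by Willems \cite{Wil}. Cycles were used to disprove convergence of momentum methods in \cite{LRP,GDT,GTD}, with polygonal cycles in \cite{GTD}; see \cite{PT} for a recent alternative between certificates and periodic behavior for the heavy-ball method. In our setting the parameters switch, and the objective must force the line search to choose the required switching sequence.

Section \ref{sec:prelim} collects the background. Section \ref{sec:alg} states the algorithms and relates \eqref{eq:P} to a family of quadratic forms. Convergence is proved in Section \ref{sec:conv} and necessity in Section \ref{sec:counter}. Section \ref{sec:concl} records the cases that remain undecided.

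\section{Notation and preliminaries}\label{sec:prelim}

We write $G=f+g_1$, $t_+=\max(t,0)$ and $t_-=(-t)_+$. For a symmetric positive semidefinite $M$, we put $\|x\|_M^2=\ip{Mx}{x}$ and denote its largest eigenvalue by $\mu_{\max}(M)$. The letter $C$ stands for constants independent of the iteration indices.

The limiting subdifferential \cite{RW} is denoted by $\partial$. A point $x$ is \emph{critical} if $\partial G(x)\cap\partial g_2(x)\ne\emptyset$. The graphs of $\partial G$ and $\partial g_2$ are closed, and $\partial g_2$ is bounded on bounded sets. Since $E$ is closed and level-bounded, it is bounded below.

\begin{definition}[KL property \cite{ABS}]
A proper closed function $h$ has the KL property at $\bar z\in\dom\partial h$ if there are $s_0>0$ and a continuous concave $\psi:[0,s_0)\to[0,\infty)$, with $\psi(0)=0$ and a continuous positive derivative on $(0,s_0)$, such that
\[
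\psi'(h(z)-h(\bar z))\dist(0,\partial h(z))\ge1
\]
for all $z$ near $\bar z$ with $0<h(z)-h(\bar z)<s_0$. It has exponent $\theta\in[0,1)$ if one can take $\psi(s)=cs^{1-\theta}$.
\end{definition}

\emph{Definable} means definable in a fixed o-minimal expansion of the real field; semialgebraic functions are examples. We use three known facts.
\begin{itemize}
\item[(F1)] Suppose $h$ is constant on a compact set and has the KL property at each of its points. Then a single $\psi$ works on a neighborhood of that set \cite[Lemma 6]{BST}. The proof, by a finite cover, preserves a common exponent.
\item[(F2)] A proper closed definable function has the KL property at every point of $\dom\partial h$ \cite{BDLS}.
\item[(F3)] For a definable family of continuous functions $\R\to\R$ there is $N_0$ such that each member is monotone on the intervals cut out by at most $N_0$ points. This combines the monotonicity theorem with uniform finiteness \cite[Chapter 3]{vdD}.
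\end{itemize}

At a critical point $x^*$, any one of the following assumptions will suffice.
\begin{itemize}
\item[(K1)] $g_1$ has a Lipschitz gradient near $x^*$, and $E$ has the KL property at $x^*$ with $\partial E$ replaced by the Clarke subdifferential $\nabla G-\partial g_2$.
\item[(K2)] $g_2$ has a Lipschitz gradient near $x^*$, and $E$ has the KL property at $x^*$.
\item[(K3)] The function $\Phi(x,\xi)=G(x)-\ip{\xi}{x}+g_2^*(\xi)$, where $g_2^*$ is the convex conjugate, has the KL property at $(x^*,\xi)$ for all $\xi\in\partial G(x^*)\cap\partial g_2(x^*)$.
\end{itemize}
Theorems 1 and 3 of \cite{ZS} assume the KL property for $E$ plus a squared distance involving auxiliary variables. With the subdifferentials used in those proofs, setting that distance to zero gives (K1) and (K2), respectively. By (F2), assumption (K3) holds whenever $f,g_1,g_2$ are definable.

\section{Preconditioned DCA with general extrapolation rules}\label{sec:alg}

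Fix $\lambda_{\max},\eta>0$, $\omega\ge0$, $\rho\in(0,1)$ and an integer $N_{\max}\ge1$, and set
\[
\Lambda=\{0\}\cup\{\rho^k\lambda_{\max}:0\le k<N_{\max}\}.
\]
Let $A$ be a symmetric positive semidefinite operator such that $G-\frac12\|\cdot\|_A^2$ is convex. The choice $A=0$ is always possible. Let $M$ be any linear operator with
\begin{equation}\label{eq:wellposed}
\ip{(M+A)v}{v}>0\qquad\text{for }v\ne0.
\end{equation}
Then $M+\partial G$ is maximal monotone and strongly monotone, so \eqref{eq:sub1} below has a unique solution.

\begin{algorithm}[ht]
\caption{Implicit treatment of $f$ (npDCAe$_{\rm nls}$ of \cite{ZS}, with general $M$ and $\beta_n$)}\label{alg:1}
\begin{algorithmic}[1]
\State Take $x^{-1}=x^0\in\dom g_1$ and $\beta_0=0$. Repeat Steps 2--4 for $n=0,1,\dots$
\State Take $\xi^n\in\partial g_2(x^n)$, put $y^n=x^n+\beta_n(x^n-x^{n-1})$, and find $\bar x^n$ with
\begin{equation}\label{eq:sub1}
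\xi^n\in M(\bar x^n-y^n)+\partial G(\bar x^n).
\end{equation}
\State Put $d^n=\bar x^n-x^n$ and $\nu_n=\frac{\omega}{n+1}\|d^n\|^2$. Let $\lambda_n$ be the largest $\lambda\in\Lambda$ with
\begin{equation}\label{eq:ls}
E(\bar x^n+\lambda d^n)\le E(\bar x^n)-\eta\lambda\|d^n\|^2+\nu_n.
\end{equation}
\State Put $x^{n+1}=\bar x^n+\lambda_nd^n$ and choose $\beta_{n+1}\ge0$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Explicit treatment of $f$ (pDCAe$_{\rm nls}$ of \cite{ZS}, with general $\beta_n$)}\label{alg:2}
\begin{algorithmic}[1]
\State Take a symmetric $M\succeq I$ and run Algorithm \ref{alg:1} with \eqref{eq:sub1} replaced by
\begin{equation}\label{eq:sub2}
\xi^n-\nabla f(y^n)\in LM(\bar x^n-y^n)+\partial g_1(\bar x^n).
\end{equation}
\end{algorithmic}
\end{algorithm}

Step 3 is backtracking with at most $N_{\max}$ trials, and $\lambda=0$ always satisfies \eqref{eq:ls}. All iterates lie in $\dom g_1$. We omit the stopping test $d^n=0$, which need not certify criticality when $y^n\ne x^n$. With $d^{-1}=0$ and $\gamma_{-1}=0$, put
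\[
\gamma_n=(1+\lambda_n)\beta_{n+1},\qquad
p^n=y^n-x^n=\gamma_{n-1}d^{n-1},\qquad
r_n=\big(\|d^{n-1}\|^2+\|d^n\|^2\big)^{1/2}.
\]

A \emph{rule} is a map $B:\Lambda\to[0,\infty)$, and we write $\gamma_B(\lambda)=(1+\lambda)B(\lambda)$. For symmetric positive definite $M$, condition \eqref{eq:P} is understood with
\[
\kappa=\frac{\eta}{\mu_{\max}(M)}\ \text{ for Algorithm \ref{alg:1}},\qquad
\kappa=\frac{\eta}{L\mu_{\max}(M)}\ \text{ for Algorithm \ref{alg:2}}.
\]
We say that \eqref{eq:P} holds \emph{strictly} if, for some $\tau$, all its inequalities are strict. Rule \eqref{eq:LSDE} does so with $\tau=1$. Table \ref{tab:compare} compares the parameter ranges.

\begin{table}[ht]
\centering\small
\caption{Extrapolation ranges in proximal DC algorithms.}\label{tab:compare}
\begin{tabular}{|l|c|c|}
\hline
Reference & line search & extrapolation\\\hline
\cite{WCP,LPT,DS} & none & $\sup_n\beta_n<1$\\\hline
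\cite{AFV,AV,FSS,APT} & yes & none\\\hline
\cite{ZS} & non-monotone & \eqref{eq:LSDE}, for which $\sup_n\gamma_n<1$\\\hline
This paper & non-monotone & the exact range, given by \eqref{eq:P} and $B(0)<1$\\\hline
\end{tabular}
\end{table}

The behavior of Algorithm \ref{alg:1} is governed by the quadratic forms
\[
Q_{m,n}(v)=\sum_{k=m}^n\ip{(M+\tfrac12A+\eta\lambda_kI)v_k}{v_k}
-\sum_{k=m}^{n-1}\gamma_k\ip{Mv_k}{v_{k+1}},\qquad v_k\in X.
\]
They involve the problem only through $A$ and the parameters $\lambda_k,\gamma_k$. Our general convergence condition is
\begin{equation}\label{eq:Q}
\exists\,\delta_0>0\quad\forall\,0\le m\le n\quad\forall\,v:\qquad
Q_{m,n}(v)\ge\delta_0\sum_{k=m}^n\|v_k\|^2.\tag{Q}
\end{equation}
The \emph{forms of a rule} $B$ are the forms $Q_{0,N}$ obtained from all finite strings $\lambda_0,\dots,\lambda_N\in\Lambda$ with $\gamma_k=\gamma_B(\lambda_k)$.

\begin{proposition}\label{prop:PQ}
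Let $M$ be symmetric positive definite, $A=0$ and $\kappa=\eta/\mu_{\max}(M)$.
\begin{itemize}
\item[\rm(i)] If $B$ satisfies \eqref{eq:P} strictly and $0\le\beta_{n+1}\le B(\lambda_n)$ for all $n$, then \eqref{eq:Q} holds.
\item[\rm(ii)] If $B$ violates \eqref{eq:P}, then some form of $B$ is negative at vectors $v_k$ that are nonnegative multiples of one vector.
\end{itemize}
\end{proposition}

\begin{proof}
(i). We have $\eta\|v\|^2\ge\kappa\|v\|_M^2$ and
$\gamma_k\ip{Mv_k}{v_{k+1}}\le\frac{\gamma_k^2}{2\tau}\|v_k\|_M^2+\frac\tau2\|v_{k+1}\|_M^2$. Hence
\[
Q_{m,n}(v)\ge\sum_{k=m}^n\frac{\tau(2-\tau+2\kappa\lambda_k)-\gamma_k^2}{2\tau}\,\|v_k\|_M^2.
\]
The coefficients are bounded away from zero because $\Lambda$ is finite.

(ii). Let $e$ be a unit eigenvector for $\mu_{\max}(M)$. For $v_k=t_ke$ we have $Q_{0,N}(v)=\mu_{\max}(M)q(t)$, where
\[
q(t)=\sum_{k=0}^N(1+\kappa\lambda_k)t_k^2-\sum_{k=0}^{N-1}\gamma_B(\lambda_k)t_kt_{k+1}.
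\]
Suppose that $q(t)\ge0$ for all strings and all $t\ge0$. Since $q(t)\ge q(|t|)$, the same holds for all real $t$. Let $c$ be the infimum of $q(t)$ over all strings and all $t$ with $t_0=1$. The one-letter string $\lambda_0=0$ shows that $c\in[0,1]$.

Put a letter $\lambda$ in front of a string, replace $t$ by $(1,ut)$, and take the infimum. This gives
\[
c\le1+\kappa\lambda-\gamma_B(\lambda)u+cu^2\qquad\text{for all }u\in\R.
\]
Therefore $\gamma_B(\lambda)^2\le4c(1-c+\kappa\lambda)$ for all $\lambda\in\Lambda$. The right-hand side is nondecreasing in $c\in[0,\frac12]$. Thus \eqref{eq:P} holds with $\tau=\max(1,2c)$, a contradiction.
\end{proof}

The next proposition verifies \eqref{eq:Q} for inner iterations whose weight need not be symmetric or positive.

\begin{proposition}\label{prop:pre}
Let $G(x)=\frac12\ip{Ax}{x}-\ip{b}{x}$ with $A$ positive definite, and put $z^n=A^{-1}(b+\xi^n)$. Suppose $\bar x^n$ is computed from $y^n$ by a linear iteration with
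\[
\bar x^n-z^n=T(y^n-z^n),\qquad q:=\|T\|_A<1.
\]
Then \eqref{eq:wellposed} and \eqref{eq:sub1} hold with $M=A(I-T)^{-1}T$. If $\gamma_n\le\Gamma$ for all $n$ and $q(1+2\Gamma)<1$, then \eqref{eq:Q} holds.
\end{proposition}

\begin{proof}
We have $M(\bar x^n-y^n)=-AT(y^n-z^n)=A(z^n-\bar x^n)$, which is \eqref{eq:sub1}. For $v=(I-T)w$ we have $\ip{(M+A)v}{v}=\ip{Aw}{(I-T)w}\ge(1-q)\|w\|_A^2$, which gives \eqref{eq:wellposed}.

Given $v_m,\dots,v_n$, put $p_m=0$ and $p_k=\gamma_{k-1}v_{k-1}$ for $k>m$. Let $e_k=A^{-1}M(p_k-v_k)$ and $w_k=v_k-e_k$, so that $e_k=T(p_k-w_k)$. Writing $|v|^2=\sum_k\|v_k\|_A^2$, we get
\[
|e|\le q(\Gamma|v|+|w|)\le q\Gamma|e|+q(1+\Gamma)|w|.
\]
Hence $|e|\le\vartheta|w|$ with $\vartheta=q(1+\Gamma)/(1-q\Gamma)<1$, and
\[
Q_{m,n}(v)\ge\tfrac12|v|^2-\sum_k\ip{Ae_k}{v_k}
=\tfrac12(|w|^2-|e|^2)\ge\frac{1-\vartheta}{2(1+\vartheta)}|v|^2.\qedhere
\]
\end{proof}

For rule \eqref{eq:LSDE} one can take $\Gamma<1$. Any linear inner iteration with $q\le1/3$ is therefore covered, for example a sufficiently large fixed number of Gauss--Seidel sweeps.

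\section{Convergence analysis}\label{sec:conv}

All the convergence results follow from two properties.
\begin{itemize}
\item[(H1)] There are $u^n\in\partial G(\bar x^n)$ with $\|u^n-\xi^n\|\le Cr_n$.
\item[(H2)] There are $\delta>0$ and $n_0$ such that, for all $n\ge m\ge n_0$,
\[
E(x^{n+1})+\delta\sum_{k=m}^n\|d^k\|^2\le E(x^m)+Cr_m^2.
\]
\end{itemize}
Property (H2) concerns blocks of iterations and requires no decrease at individual steps. We write
\[
D_n=g_2(\bar x^n)-g_2(x^n)-\ip{\xi^n}{d^n}\ge0.
\]

\subsection{Convergence analysis of Algorithm \ref{alg:1}}

\begin{lemma}\label{lem:step}
In Algorithm \ref{alg:1}, the vector $u^n=\xi^n+M(p^n-d^n)$ belongs to $\partial G(\bar x^n)$, and
\begin{equation}\label{eq:step}
E(\bar x^n)+D_n\le E(x^n)+\ip{M(p^n-d^n)}{d^n}-\tfrac12\|d^n\|_A^2.
\end{equation}
If $\{\beta_n\}$ is bounded, then {\rm(H1)} holds. If \eqref{eq:Q} holds as well, then so does {\rm(H2)}.
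\end{lemma}

\begin{proof}
The inclusion is \eqref{eq:sub1}, and it gives (H1) for bounded $\beta_n$. Convexity of $G-\frac12\|\cdot\|_A^2$ gives
\[
G(x^n)\ge G(\bar x^n)-\ip{u^n}{d^n}+\tfrac12\|d^n\|_A^2,
\]
which is \eqref{eq:step}. Adding \eqref{eq:ls} and summing, we obtain
\[
E(x^{n+1})\le E(x^m)+\ip{Mp^m}{d^m}-Q_{m,n}(d^m,\dots,d^n)+\sum_{k=m}^n\nu_k.
\]
This is (H2) with $\delta=\delta_0/2$, provided $\omega/(n_0+1)\le\delta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\{x^n\}$ be generated by Algorithm \ref{alg:1} with bounded $\{\beta_n\}$, and assume \eqref{eq:Q}. This holds in particular if $M$ is symmetric positive definite, $B$ satisfies \eqref{eq:P} strictly and $0\le\beta_{n+1}\le B(\lambda_n)$. Then:
\begin{itemize}
\item[\rm(i)] \textbf{Energy}: $E(x^n)$ converges to some $\zeta\in\R$, and $\sum_n\|d^n\|^2<\infty$.
\item[\rm(ii)] \textbf{Boundedness}: $\{x^n\}$ is bounded.
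\item[\rm(iii)] \textbf{Optimality}: every cluster point $x^*$ is critical, and $E(x^*)=\zeta$.
\item[\rm(iv)] \textbf{Convergence}: if one of {\rm(K1)--(K3)} holds at a cluster point $x^*$, then $x^n\to x^*$ and $\sum_n\|x^{n+1}-x^n\|<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
The particular case follows from Proposition \ref{prop:PQ}(i). Lemma \ref{lem:step} gives (H1) and (H2), and we use nothing else about the subproblem.

(i) and (ii). Take $m=n_0$ in (H2). Since $E$ is bounded below, $\sum\|d^n\|^2<\infty$ and $r_n\to0$. Also $E(x^n)$ is bounded above, so $\{x^n\}$ is bounded. For every $m\ge n_0$, (H2) gives $\limsup_nE(x^n)\le E(x^m)+Cr_m^2$. Taking the lower limit in $m$ shows that $E(x^n)$ converges.

(iii). The Fenchel equality gives $\Phi(\bar x^n,\xi^n)=E(\bar x^n)+D_n$. By convexity of $G$, this is at most $E(x^n)+\ip{u^n-\xi^n}{d^n}$. Thus
\begin{equation}\label{eq:chain}
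E(x^{n+1})-\nu_n\le E(\bar x^n)\le\Phi(\bar x^n,\xi^n)\le E(x^n)+Cr_n^2,
\end{equation}
and all four quantities tend to $\zeta$.

Let $x^{n_i}\to x^*$. Then $\bar x^{n_i}\to x^*$, the vectors $\xi^{n_i}$ are bounded, and $u^{n_i}-\xi^{n_i}\to0$. So every cluster point of $\{\xi^{n_i}\}$ lies in $Z:=\partial G(x^*)\cap\partial g_2(x^*)$, and $x^*$ is critical. The inequality $G(x^*)\ge G(\bar x^{n_i})+\ip{u^{n_i}}{x^*-\bar x^{n_i}}$ and lower semicontinuity give $G(\bar x^{n_i})\to G(x^*)$. Hence $E(x^*)=\zeta$.

(iv). According to the assumption in force, define a value $e_n$ and a subgradient $w^n$ of the corresponding function:
\[
\begin{array}{lll}
\text{(K1)}:&e_n=E(x^n),&w^n=\nabla G(x^n)-\xi^n,\\[2pt]
\text{(K2)}:&e_n=E(\bar x^n),&w^n=u^n-\nabla g_2(\bar x^n),\\[2pt]
\text{(K3)}:&e_n=\Phi(\bar x^n,\xi^n),&w^n=(u^n-\xi^n,-d^n).
\end{array}
\]
In each case $\|w^n\|\le Cr_n$ when $n$ is large and $x^n$ is near $x^*$. In case (K3), the function $\Phi$ equals $\zeta$ on the compact set $\{x^*\}\times Z$. The subsequence argument in (iii) shows that $(\bar x^n,\xi^n)$ is close to this set for such $n$, so (F1) applies. In all cases there are therefore $\varepsilon>0$ and $n_1>n_0$ such that
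\begin{equation}\label{eq:klseq}
C\psi'(e_n-\zeta)\,r_n\ge1
\qquad\text{if }n\ge n_1,\ \|x^n-x^*\|<\varepsilon,\ e_n>\zeta.
\end{equation}

Put $R_n=\sum_{k\ge n}\|d^k\|^2$ and $s_n=(R_{n-1}-R_{n+2})^{1/2}$, so that $r_n,r_{n+1}\le s_n$. Letting the upper index in (H2) tend to infinity gives $\delta R_{n+1}\le E(x^{n+1})-\zeta+Cr_{n+1}^2$. By \eqref{eq:chain}, $E(x^{n+1})\le e_n+Cr_n^2$ in all three cases. Hence
\[
\delta R_{n-1}\le e_n-\zeta+Cs_n^2.
\]
Let $n\ge n_1$, $\|x^n-x^*\|<\varepsilon$ and $R_{n-1}>0$. Either $Cs_n^2\ge\delta R_{n-1}/2$, or $e_n-\zeta\ge\delta R_{n-1}/2$. In the second case, \eqref{eq:klseq} and concavity give $C\psi'(\delta R_{n-1}/2)s_n\ge1$.

Define $\Psi(s)=C_1(\sqrt s+\psi(\delta s/2))$ with $C_1$ large, and increase $n_1$ so that $\Psi(R_{n_1-1})$ is defined. In both cases,
\begin{equation}\label{eq:tailKL}
\Psi'(R_{n-1})\,s_n\ge1.
\end{equation}
Multiplying by $s_n$ and using the concavity of $\Psi$, we get
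\begin{equation}\label{eq:length}
\|x^{n+1}-x^n\|\le(1+\lambda_{\max})s_n
\le(1+\lambda_{\max})\big(\Psi(R_{n-1})-\Psi(R_{n+2})\big).
\end{equation}
This also holds if $R_{n-1}=0$.

Choose $m\ge n_1$ with $\|x^m-x^*\|+3(1+\lambda_{\max})\Psi(R_{m-1})<\varepsilon$. Summing \eqref{eq:length} shows by induction that $\|x^n-x^*\|<\varepsilon$ for all $n\ge m$. Hence \eqref{eq:length} holds for all $n\ge m$. The sequence has finite length, and its limit is $x^*$.
\end{proof}

\subsection{Convergence analysis of Algorithm \ref{alg:2}}

The case $\tau=1$ of the next lemma is \cite[Lemma 3]{ZS}. To reach the other values we apply the descent lemma at $x^n+\tau d^n$.

\begin{lemma}\label{lem:alg2}
In Algorithm \ref{alg:2}, put $W=LM$. For every $\tau\ge1$,
\[
E(\bar x^n)\le E(x^n)+\frac1{2\tau}\|p^n\|_W^2-\Big(1-\frac\tau2\Big)\|d^n\|_W^2.
\]
\end{lemma}

\begin{proof}
We drop the index $n$. Since $W\succeq LI$ and $f$ is convex,
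\[
f(x+\tau d)\le f(y)+\ip{\nabla f(y)}{\tau d-p}+\tfrac12\|\tau d-p\|_W^2,
\qquad f(x)\ge f(y)-\ip{\nabla f(y)}{p}.
\]
Convexity along the ray and $\tau\ge1$ then give
\[
f(\bar x)-f(x)\le\frac{f(x+\tau d)-f(x)}{\tau}
\le\ip{\nabla f(y)}{d}+\frac1{2\tau}\|\tau d-p\|_W^2.
\]
By \eqref{eq:sub2}, $g_1(\bar x)-g_1(x)\le\ip{\xi-\nabla f(y)+W(p-d)}{d}$. Also $g_2(x)-g_2(\bar x)\le-\ip{\xi}{d}$. Add these three inequalities and use the identity
\begin{equation}\label{eq:square}
\ip{W(p-d)}{d}+\frac1{2\tau}\|\tau d-p\|_W^2
=\frac1{2\tau}\|p\|_W^2-\Big(1-\frac\tau2\Big)\|d\|_W^2.
\end{equation}
This proves the lemma.
\end{proof}

\begin{theorem}\label{thm:alg2}
Let $\{x^n\}$ be generated by Algorithm \ref{alg:2} with $0\le\beta_{n+1}\le B(\lambda_n)$, where $B$ satisfies \eqref{eq:P} strictly. Then conclusions {\rm(i)--(iv)} of Theorem \ref{thm:main} hold.
\end{theorem}

\begin{proof}
Property (H1) holds with $u^n=\xi^n+W(p^n-d^n)+\nabla f(\bar x^n)-\nabla f(y^n)$. Put $V_n=E(x^n)+\frac1{2\tau}\|p^n\|_W^2$. By Lemma \ref{lem:alg2} and \eqref{eq:ls},
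\[
V_{n+1}\le V_n-\frac{\tau(2-\tau+2\kappa\lambda_n)-\gamma_n^2}{2\tau}\|d^n\|_W^2+\nu_n
\le V_n-\delta\|d^n\|^2
\]
for some $\delta>0$ and all large $n$. Summing gives (H2), and the proof of Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Convergence analysis for the boundary case}

When equality occurs in \eqref{eq:P}, the coefficient of $\|d^n\|^2$ in the energy decrease can vanish. We show that many consecutive steps with almost no loss of energy or speed would force $g_2$ to alternate between flat and curved pieces along a line. A definable function can do this only a bounded number of times.

\begin{theorem}\label{thm:boundary}
Let $M$ be symmetric positive definite, and let $B$ satisfy \eqref{eq:P} and $B(0)<1$. Assume that $g_2$ is definable and has a Lipschitz gradient. If $\{x^n\}$ is generated by Algorithm \ref{alg:1} with $0\le\beta_{n+1}\le B(\lambda_n)$, then conclusions {\rm(i)--(iv)} of Theorem \ref{thm:main} hold.
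\end{theorem}

\begin{proof}
Lemma \ref{lem:step} gives (H1), so it suffices to prove (H2). Put
\[
V_n=E(x^n)+\frac1{2\tau}\|p^n\|_M^2,\qquad
\ell_n=D_n+\frac1{2\tau}\|\tau d^n-p^n\|_M^2.
\]
Combining \eqref{eq:step}, \eqref{eq:ls}, \eqref{eq:P} and \eqref{eq:square} with $W=M$, we get
\begin{equation}\label{eq:loss}
V_{n+1}+\ell_n\le V_n+\nu_n.
\end{equation}
Let $a=\eta/(2\lambda_{\max})$ and $\Gamma=\max(1,\max_\Lambda\gamma_B)$. Let $N_0$ be given by (F3) for the definable family
\[
t\mapsto\ip{\nabla g_2(x+tv)}{w}-at,\qquad x,v,w\in X.
\]
Since $B(0)<1$, we can fix $N>N_0+1$ with $\Gamma^{N_0+1}B(0)^{N-1-N_0}<\frac12$.

\emph{Claim.} There are $\varepsilon>0$ and $n_0$ such that, for $n\ge n_0$,
\begin{equation}\label{eq:claim}
\sum_{k=n+1}^{n+N}\ell_k\le\varepsilon\|d^n\|^2
\quad\Longrightarrow\quad\|d^{n+N}\|\le\tfrac12\|d^n\|.
\end{equation}

If $d^n=0$, the hypothesis forces $d^{n+1}=\dots=d^{n+N}=0$. So if the claim fails, there are $n_j\to\infty$ such that
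\[
\sigma_j:=\|d^{n_j}\|>0,\qquad
\sum_{k=1}^N\ell_{n_j+k}=o(\sigma_j^2),\qquad
\|d^{n_j+N}\|>\sigma_j/2.
\]
After passing to a subsequence, $d^{n_j}/\sigma_j\to e$, $\lambda_{n_j+k}=\lambda^{(k)}$ and $\gamma_{n_j+k}\to\gamma^{(k)}$ for $0\le k<N$. The second term of $\ell$ gives
\[
d^{n_j+k}/\sigma_j\to\alpha_ke\quad(0\le k\le N),\qquad
\alpha_0=1,\quad\alpha_{k+1}=\gamma^{(k)}\alpha_k/\tau.
\]
As $\alpha_N\ge\frac12$, every $\alpha_k$ is positive. Let $J$ be the number of $k\in\{1,\dots,N-1\}$ with $\lambda^{(k)}>0$. Then $\frac12\le\alpha_N\le\Gamma^{J+1}B(0)^{N-1-J}$, so $J>N_0$.

Put $t_0=0$, $\bar t_k=t_k+\alpha_k$ and $t_{k+1}=\bar t_k+\lambda^{(k)}\alpha_k$. Up to errors $o(\sigma_j)$, the points $x^{n_j+k}$ and $\bar x^{n_j+k}$ equal $x^{n_j}+\sigma_jt_ke$ and $x^{n_j}+\sigma_j\bar t_ke$. Since $\nabla g_2$ is Lipschitz, say with constant $L_2$, the corresponding gradients also differ by $o(\sigma_j)$. Consider the member
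\[
\varphi_j(t)=\sigma_j^{-1}\ip{\nabla g_2(x^{n_j}+\sigma_jte)}{e}-at
\]
of our family. Fix one of the $J$ indices $k$ and write $i=n_j+k$. The standard inequality $\|\nabla g_2(\bar x^i)-\nabla g_2(x^i)\|^2\le2L_2D_i=o(\sigma_j^2)$ yields
\begin{equation}\label{eq:down}
\varphi_j(\bar t_k)-\varphi_j(t_k)\to-a\alpha_k<0.
\end{equation}
On the other hand, \eqref{eq:ls} and the convexity of $G$ and $g_2$ give
\[
-\eta\lambda_i\|d^i\|^2+\nu_i\ge E(x^{i+1})-E(\bar x^i)
\ge\lambda_i\ip{u^i-\nabla g_2(x^{i+1})}{d^i}.
\]
Here $\nu_i=o(\sigma_j^2)$ and $u^i=\nabla g_2(\bar x^i)+(\tau-1)Md^i+o(\sigma_j)$. Since $\tau\ge1$, it follows that
\[
\ip{\nabla g_2(x^{i+1})-\nabla g_2(\bar x^i)}{d^i}\ge\eta\|d^i\|^2-o(\sigma_j^2).
\]
Therefore
\begin{equation}\label{eq:up}
\liminf_j\big(\varphi_j(t_{k+1})-\varphi_j(\bar t_k)\big)\ge(\eta-a\lambda^{(k)})\alpha_k>0.
\end{equation}
By \eqref{eq:down} and \eqref{eq:up}, for large $j$ the function $\varphi_j$ fails to be monotone on each of $J>N_0$ intervals $[t_k,t_{k+1}]$ with disjoint interiors. This contradicts (F3) and proves the claim.

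The definition of $\ell_{k+1}$ gives $\|d^{k+1}\|\le\Gamma\|d^k\|+C\ell_{k+1}^{1/2}$. Hence
\begin{equation}\label{eq:crude}
\|d^{n+i}\|^2\le C\Big(\|d^n\|^2+\sum_{k=n+1}^{n+i}\ell_k\Big),\qquad0\le i\le N.
\end{equation}
Use \eqref{eq:claim} when its hypothesis holds, and \eqref{eq:crude} otherwise. For all $n\ge n_0$ we get
\[
\|d^{n+N}\|^2\le\tfrac14\|d^n\|^2+C\sum_{k=n+1}^{n+N}\ell_k.
\]
Now let $n\ge m\ge n_0$ and $S=\sum_{k=m}^n\|d^k\|^2$. Bound the first $N$ terms of $S$ by \eqref{eq:crude} and any others by the last inequality. This gives $S\le\frac14S+C\|d^m\|^2+C\sum_{k=m}^n\ell_k$. By \eqref{eq:loss}, there is $\delta>0$ with
\[
2\delta S\le\|d^m\|^2+V_m-V_{n+1}+\frac{\omega}{m+1}S.
\]
Increase $n_0$ so that $\omega/(n_0+1)\le\delta$. Since $V_{n+1}\ge E(x^{n+1})$ and $V_m\le E(x^m)+Cr_m^2$, property (H2) follows.
\end{proof}

No smoothness or definability of $g_1$ is needed here. The theorem applies, for example, to level-bounded SCAD-regularized least squares problems.

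\subsection{Convergence rate}

The rates of \cite{AB} persist in the enlarged range, including its boundary.

\begin{theorem}[Local convergence rate]\label{thm:rate}
In Theorem \ref{thm:main}, \ref{thm:alg2} or \ref{thm:boundary}, suppose that one of {\rm(K1)--(K3)} holds with exponent $\theta$ at a cluster point $x^*$.
\begin{itemize}
\item[\rm(i)] If $\theta\le\frac12$, then $\|x^n-x^*\|=O(q^n)$ for some $q\in(0,1)$.
\item[\rm(ii)] If $\theta>\frac12$, then $\|x^n-x^*\|=O\big(n^{-(1-\theta)/(2\theta-1)}\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $R_n>0$ for all $n$, since otherwise the sequence is eventually constant. Put $\vartheta=\max(\theta,\frac12)$. By \eqref{eq:tailKL} and \eqref{eq:length}, for large $n$,
\[
R_{n-1}^{2\vartheta}\le C(R_{n-1}-R_{n+2}),\qquad
\|x^n-x^*\|\le CR_{n-1}^{1-\vartheta}.
\]
If $\vartheta=\frac12$, the first inequality gives geometric decay of $R_n$. Otherwise, convexity of $s\mapsto s^{1-2\theta}$ gives $R_{n+2}^{1-2\theta}-R_{n-1}^{1-2\theta}\ge(2\theta-1)/C$, so $R_n=O(n^{-1/(2\theta-1)})$.
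\end{proof}

\section{Counterexamples and the exact range}\label{sec:counter}

In this section $\beta_{n+1}=B(\lambda_n)$, and the weight and the line search parameters are fixed. All examples have $f=0$. They therefore also apply to Algorithm \ref{alg:2}, which is then Algorithm \ref{alg:1} with weight $LM$.

\subsection{Rules with a negative form}

The first step is to turn a negative value of a form into a closed convex polygon.

\begin{lemma}\label{lem:polygon}
Suppose that a form of $B$ is negative at vectors $v_k$ such that either
\begin{itemize}
\item[\rm(a)] they span a subspace of codimension at least two, or
\item[\rm(b)] they are nonnegative multiples of one vector, and $\dim X\ge2$.
\end{itemize}
Then there are $P\ge3$, a string $\lambda_0,\dots,\lambda_{P-1}\in\Lambda$ with $\lambda_{P-1}=0$, vectors $v_0,\dots,v_{P-1}$ and $\sigma>0$ such that
\begin{equation}\label{eq:slack}
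Q_{0,P-1}(v)+\sigma\sum_{k=0}^{P-1}(1+\|v_k\|)<0,\qquad B(0)\|Mv_{P-1}\|<\sigma.
\end{equation}
Moreover, the points $a_0=0$, $a_{k+1}=a_k+(1+\lambda_k)v_k$ satisfy $a_P=a_0$, and a linear map $\pi:X\to\R^2$ sends $a_0,\dots,a_{P-1}$ to the distinct vertices of a convex polygon, in cyclic order.
\end{lemma}

\begin{proof}
In case (b), perturb the vectors so that all are positive multiples of a vector $e$. In both cases, close the path by appending $J\ge2$ equal steps with $\lambda=0$. These steps have length $O(1/J)$, so the form changes by $O(1/J)$. It stays negative for large $J$.

We now move the vertices $a_k$ slightly and redefine $v_k=(a_{k+1}-a_k)/(1+\lambda_k)$. Small moves keep the form negative.

In case (a), the path lies in a subspace $Y$ of codimension at least two. Choose a plane $Y'$ with $Y\cap Y'=\{0\}$, and a map $\pi$ that vanishes on $Y$ and is injective on $Y'$. Add to the $a_k$ the consecutive vertices of a small convex polygon in $Y'$ whose first vertex is $0$.

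In case (b), $a_k=z_ke$, where $z_k$ increases strictly from $0$ to some $z_*$ and then decreases strictly to $0$. Take $e'$ independent of $e$ and replace $a_k$ by $z_ke\pm\varepsilon z_k(z_*-z_k)e'$, with the plus sign on the outward part and the minus sign on the return. These points lie in cyclic order on the boundary of a strictly convex planar set. Let $\pi$ be a projection onto their plane.

Fix $\sigma>0$ with $Q(v)+\sigma+\sigma\sum_k(1+\|v_k\|)<0$. Finally, insert one more vertex just before the path returns to $a_0$, and assign $\lambda=0$ to the new last step. Choose this vertex close to $a_0$, with its image slightly outside the last edge, so that convex position is preserved. By continuity, \eqref{eq:slack} holds when the vertex is close enough to $a_0$.
\end{proof}

\begin{theorem}\label{thm:cycle}
Let $M$ and $A$ satisfy \eqref{eq:wellposed}, and assume the hypothesis of Lemma \ref{lem:polygon}. Then there is a problem \eqref{eq:problem}, with $f=0$ and $g_1-\frac12\|\cdot\|_A^2$ convex, such that for every $x^0$ in a nonempty open set the iterates of Algorithm \ref{alg:1} are bounded, satisfy $\inf_n\|x^{n+1}-x^n\|>0$, and have no critical cluster point.

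The functions $g_1,g_2$ can be chosen to be polynomials. They can also be chosen semialgebraic with globally Lipschitz gradients.
\end{theorem}

\begin{proof}
Take the data of Lemma \ref{lem:polygon}, with indices modulo $P$. Put $p_0=0$ and $p_k=\gamma_B(\lambda_{k-1})v_{k-1}$ for $1\le k<P$. Let $b_k=a_k+v_k$ and $w_k=M(p_k-v_k)$. We first build a nonsmooth problem for which $x^n=a_n$ and $\bar x^n=b_n$, and then approximate it.

\emph{Step 1: one function for each edge.}
Choose an affine function $t_k$ with $t_k(b_k+tv_k)=t$, and define
\[
E_k(x)=c_k+\ip{w_k}{x-b_k}+\tfrac12\|x-b_k\|_A^2+\sigma\|x-b_k\|+m_k\,t_k(x)_+.
\]
Here $m_k\in\R$ is chosen so that $E_k(a_{k+1})-E_k(b_k)=-\eta\lambda_k\|v_k\|^2$, with $m_k=0$ if $\lambda_k=0$. We also have
\[
E_k(b_k)-E_k(a_k)=\ip{w_k}{v_k}-\tfrac12\|v_k\|_A^2-\sigma\|v_k\|.
\]
Consequently,
\[
\sum_k\big(E_k(a_{k+1})-E_k(a_k)-\sigma\big)=-Q_{0,P-1}(v)-\sigma\sum_k(1+\|v_k\|)>0.
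\]
The constants $c_k$ can therefore be chosen so that
\begin{equation}\label{eq:gap}
E_k(a_{k+1})-\sigma>E_{k+1}(a_{k+1})\qquad\text{for every }k.
\end{equation}
Choose an affine function $l_k$ such that $\phi_k=l_k+(m_k)_-(t_k)_+$ satisfies $\phi_k(a_k)=0$ and $\phi_k(a_{k+1})=-\sigma$. Put $\chi_k=E_k+\phi_k$. Both $\phi_k$ and $\chi_k-\frac12\|\cdot\|_A^2$ are convex.

\emph{Step 2: gluing.}
Let $h_k$ be the composition of $\pi$ with an affine function that vanishes on the edge $[\pi a_k,\pi a_{k+1}]$ and is negative on the rest of the polygon. The finitely many points $b_k+\lambda v_k$, with $\lambda\in\Lambda$ and $\lambda>\lambda_k$, project outside the polygon. Let $\Omega$ be a closed $\varepsilon$-neighborhood of $\conv\{a_0,\dots,a_{P-1}\}$ that misses these points. Define
\[
\hat g_1=\max_k(Kh_k+\chi_k)+K'\dist(\cdot,\Omega)^2,\qquad
\hat g_2=\max_k(Kh_k+\phi_k),\qquad \hat E=\hat g_1-\hat g_2.
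\]
For large $K$, an index $i$ can be active at one of the points $a_k,b_k$ only if $h_i$ vanishes there. We check where the index $k$ is the only active one.
\begin{itemize}
\item In $\hat g_2$, this is so near $a_k$, because $\phi_k(a_k)=0>\phi_{k-1}(a_k)$.
\item In $\hat g_1$, this is so near $a_{k+1}$, because \eqref{eq:gap} says $\chi_k(a_{k+1})>\chi_{k+1}(a_{k+1})$.
\item If $\lambda_k>0$, this is so in both maxima near $b_k$. If $\lambda_k=0$, then $b_k=a_{k+1}$.
\end{itemize}
Thus $\hat g_2$ is affine near $a_k$, with gradient $\xi_k=K\nabla h_k+\nabla l_k$, and
\begin{gather}
\partial\hat g_1(b_k)\supset\{\xi_k+w_k+z:\|z\|\le\sigma\},\label{eq:ball}\\
\hat E(a_{k+1})=\hat E(b_k)-\eta\lambda_k\|v_k\|^2-\sigma\qquad\text{if }\lambda_k>0.\label{eq:accept}
\end{gather}
Furthermore, $\partial\hat g_1(a_k)=K\nabla h_{k-1}+\partial\chi_{k-1}(a_k)$ and $\nabla h_{k-1}\ne\nabla h_k$. For large $K$ this gives $\xi_k\notin\partial\hat g_1(a_k)$. Hence there are points $z_k$ with
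\begin{equation}\label{eq:noncrit}
\hat g_1(z_k)<\hat g_1(a_k)+\ip{\xi_k}{z_k-a_k}.
\end{equation}
With $K$ fixed, and before selecting the $z_k$, take $K'>0$ so large that
\begin{equation}\label{eq:reject}
\hat E(b_k+\lambda v_k)>\hat E(b_k)+\omega\|v_k\|^2\qquad(\lambda\in\Lambda,\ \lambda>\lambda_k).
\end{equation}

\emph{Step 3: approximation.}
We construct convex functions $g_1^j\to\hat g_1$ and $g_2^j\to\hat g_2$, converging locally uniformly, such that $g_1^j-\frac12\|\cdot\|_A^2$ is convex and $g_1^j-g_2^j$ is coercive. To do so we approximate the convex functions $F=\hat g_1-\frac12\|\cdot\|_A^2$ and $\hat g_2$.

Their Moreau envelopes are semialgebraic and have Lipschitz gradients. Those of $F$ grow quadratically and those of $\hat g_2$ at most linearly, as required.

For polynomials, first approximate on the ball of radius $2R$ by a polynomial that is convex on this ball. This is done by mollifying, adding a small multiple of $\|x\|^2$, and approximating in $C^2$. Then add $(\|x\|/R)^{2l}$. For large $l$, its Hessian dominates that of the polynomial on $\{\|x\|\ge2R\}$, so the sum is convex on $X$. The added term is at most $4^{-l}$ on the ball of radius $R/2$. Taking a higher degree for $F$ than for $\hat g_2$ ensures coercivity. Finally let $R\to\infty$.

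\emph{Step 4: one iteration for $(g_1^j,g_2^j)$.}
Call $p_k$ a \emph{nominal shift} at $a_k$. At $a_0$, call $B(0)v_{P-1}$ a nominal shift as well. Consider an iteration from a point $x$ with $y=x+p$, where $x$ is within $\varepsilon_0$ of $a_k$ and $p$ is within $\varepsilon_0$ of a nominal shift at $a_k$.

If $\varepsilon_0$ is small, $\hat g_2$ is affine on the $2\varepsilon_0$-ball about $a_k$. By convexity, $\xi=\nabla g_2^j(x)$ then tends to $\xi_k$ uniformly in $x$. Put $w=\xi+M(x+p-b_k)$. By the second inequality in \eqref{eq:slack}, for small $\varepsilon_0$ there is $\sigma'<\sigma$ such that, for large $j$,
\[
\|w-\xi_k-w_k\|=\|\xi-\xi_k+M(x-a_k)+M(p-p_k)\|\le\sigma'.
\]
Consider the convex function
\[
H^j(z)=g_1^j(b_k+z)-g_1^j(b_k)-\ip{w}{z}-\tfrac12\|z\|_A^2.
\]
By \eqref{eq:ball}, the same expression with $\hat g_1$ is at least $(\sigma-\sigma')\|z\|$. So for any fixed $r\in(0,\varepsilon_0]$ and large $j$, we have $H^j>0$ on the sphere $\|z\|=r$, uniformly in $x$ and $p$.

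For $z=\bar x-b_k$, the subproblem reads $w-Mz\in\partial g_1^j(b_k+z)$, that is, $-(M+A)z\in\partial H^j(z)$. As $H^j(0)=0$, we get $H^j(z)\le-\ip{(M+A)z}{z}\le0$. Convexity now gives
\begin{equation}\label{eq:near}
\|\bar x-b_k\|<r.
\end{equation}
Fix $\varepsilon_0<\frac13\min_k\|a_{k+1}-a_k\|$ so small that the margins in \eqref{eq:accept}, \eqref{eq:noncrit} and \eqref{eq:reject} survive these perturbations for large $j$. Since $0\le\nu_n\le\omega\|d^n\|^2$, the line search then rejects every $\lambda>\lambda_k$ and returns $\lambda_k$. By \eqref{eq:noncrit}, no point within $\varepsilon_0$ of $a_k$ is critical.

\emph{Step 5: induction.}
Put $C_0=(1+2\lambda_{\max})^P$. Choose $r$ with $C_0r(1+2\max_\Lambda B)\le\varepsilon_0$, then fix a large $j$, and let $\|x^0-a_0\|<r$. As long as Step 4 applies, \eqref{eq:near} and $x^{n+1}=(1+\lambda_n)\bar x^n-\lambda_nx^n$ give
\[
\|x^{n+1}-a_{n+1}\|\le(1+\lambda_n)r+\lambda_n\|x^n-a_n\|.
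\]
Since $\lambda_{P-1}=0$, the error is at most $r$ at each multiple of $P$. It is thus at most $C_0r$ at every step, and the next shift is within $2C_0r\max_\Lambda B$ of a nominal one. Hence Step 4 applies for all $n$. The iterates visit the $\varepsilon_0$-balls about $a_0,\dots,a_{P-1}$ cyclically, which proves the theorem.
\end{proof}

\begin{remark}\label{rem:general}
Condition \eqref{eq:Q} is also sharp for general weights, in the following sense. Let $\delta_B$ be the infimum of $Q(v)/\sum_k\|v_k\|^2$ over all forms of $B$ and all $v\ne0$. If $\delta_B>0$, Theorem \ref{thm:main} applies to every run. If $\delta_B<0$, replace $(X,M,A)$ by $(X\oplus\R^2,M\oplus0,A\oplus I)$. The forms are uniformly positive on the two added variables, and Theorem \ref{thm:cycle} applies through case (a) of Lemma \ref{lem:polygon}.
\end{remark}

\subsection{Rules with $B(0)=1$}

\begin{proposition}\label{prop:one}
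Let $M$ be symmetric positive definite, $\dim X\ge2$ and $B(0)=1$. There is a problem \eqref{eq:problem}, with $f=0$ and with $g_1,g_2$ semialgebraic and having Lipschitz gradients, on which a run of Algorithm \ref{alg:1} does not converge.
\end{proposition}

\begin{proof}
Write $|x|=\|x\|_M$ and $x\cdot y=\ip{Mx}{y}$, and use coordinates that are orthonormal for this inner product. The run will stay in the plane of the first two coordinates, where $\wedge$ denotes the determinant. Let $\lambda_{\min}$ be the least positive element of $\Lambda$. Put $R=2+\lambda_{\max}$ and
\[
g_1(x)=\tfrac K2(|x|-1)_+^2,\qquad g_2(x)=\tfrac12(x_1-R)_+^2,\qquad x^0=(S,S,0,\dots,0).
\]
Choose $S>R$ so large that $|x^0|>3$ and $\lambda_{\min}(|x^0|-1)>2$. For $K>1$ the function $E$ is coercive. With $\varepsilon=1/(1+K)$, the proximal map of $g_1$ in the $M$-norm is
\[
\prox(z)=\varepsilon z+(1-\varepsilon)z/|z|\qquad(|z|\ge1).
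\]
We have $\bar x^0=\prox(z^0)$, where $z^0=(2S-R,S,0,\dots,0)$ is not parallel to $x^0$.

\emph{The first steps.} Define the limiting sequence for $K\to\infty$ by $\hat x^0=x^0$, $\hat x^1=z^0/|z^0|$ and $\hat x^{n+1}=\hat y^n/|\hat y^n|$, where $\hat y^n=2\hat x^n-\hat x^{n-1}$. Then $|\hat y^1|>1$, and $|\hat y^n|^2=1+2|\hat x^n-\hat x^{n-1}|^2$ for $n\ge2$. Also
\[
\hat x^n\wedge\hat x^{n+1}=\frac{\hat x^{n-1}\wedge\hat x^n}{|\hat y^n|}\ne0\quad(n\ge1),
\qquad\hat x^n\cdot\hat x^{n+1}>0\quad(n\ge2).
\]
The steps of this sequence tend to zero. Indeed, otherwise $\prod_n|\hat y^n|=\infty$, so the sines of the acute angles between consecutive points would tend to zero, a contradiction.

Fix $n_1\ge2$ with $|\hat x^{n_1}-\hat x^{n_1-1}|<\frac12$ and $\omega/(n_1+1)<\eta\lambda_{\min}$. All points $\hat x^{n+1}+\lambda(\hat x^{n+1}-\hat x^n)$ with $\lambda\ge\lambda_{\min}$ lie outside the closed unit ball. For $n=0$ this follows from the choice of $S$, and for $n\ge1$ they lie on the extension of a chord.

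We argue by induction on $n<n_1$. As $K\to\infty$, we have $\bar x^n\to\hat x^{n+1}$ and $E(\bar x^n)\to0$, while $E$ tends to infinity at the trial points. So for large $K$ the first $n_1$ line searches fail. Writing $u_n=|x^n|^2-1$, the following then holds for $n=n_1$:
\begin{equation}\label{eq:inv}
\lambda_{n-1}=0,\quad0<|d^{n-1}|\le\tfrac12,\quad
0\le u_{n-1}\le|d^{n-1}|^2,\quad0\le u_n\le\tfrac38|d^{n-1}|^2.
\end{equation}
Fix such a $K$ with $\varepsilon\le3/64$.

\emph{Propagation of \eqref{eq:inv}.} Assume \eqref{eq:inv} for some $n\ge n_1$ and put $s=|d^{n-1}|$. Then $\xi^n=0$, $y^n=x^n+d^{n-1}$, and
\[
|y^n|^2=1+2u_n-u_{n-1}+2s^2\in[1,1+3s^2],\qquad
x^n\cdot d^{n-1}=\tfrac12(s^2+u_n-u_{n-1})\in[0,s^2].
\]
Since $\bar x^n$ is a multiple of $y^n$,
\[
|d^n|^2\ge\frac{(x^n\wedge y^n)^2}{|y^n|^2}\ge\frac{s^2-s^4}{2}\ge\tfrac38s^2\ge u_n.
\]
By convexity of the square, $0\le|\bar x^n|^2-1\le\varepsilon(|y^n|^2-1)\le3\varepsilon s^2\le\frac38|d^n|^2$. It follows that
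\[
\bar x^n\cdot d^n=\tfrac12\big(|d^n|^2+|\bar x^n|^2-1-u_n\big)\ge0.
\]
Moreover,
\begin{equation}\label{eq:radial}
d^{n-1}-d^n=y^n-\bar x^n=\mu_n\bar x^n\qquad\text{with }\mu_n\ge0,
\end{equation}
so $|d^n|\le s$. The function $g_1$ is nondecreasing along the search ray, and $g_2$ vanishes at $\bar x^n$ and at all trial points. Since $\nu_n<\eta\lambda_{\min}\|d^n\|^2$, the search fails. This proves \eqref{eq:inv} for $n+1$.

\emph{Nonconvergence.} By \eqref{eq:radial}, $x^n\wedge x^{n+1}=(x^{n-1}\wedge x^n)/(1+\mu_n)\ne0$ for $n\ge n_1$. Suppose $x^n\to x^*$. Then $|x^*|\ge1$ and these determinants tend to zero, so $\sum\mu_n=\infty$. Hence
\[
(d^{n_1-1}-d^N)\cdot x^*=\sum_{n=n_1}^N\mu_n\,x^{n+1}\cdot x^*\longrightarrow\infty.
\]
This contradicts the boundedness of $d^N$.
\end{proof}

\subsection{The exact range}

\begin{theorem}\label{thm:exact}
Let $\dim X\ge2$, let $M$ be symmetric positive definite, and fix the line search parameters. For Algorithm \ref{alg:1} with $\beta_{n+1}=B(\lambda_n)$, the following are equivalent.
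\begin{itemize}
\item[\rm(i)] $B(0)<1$ and $B$ satisfies \eqref{eq:P}.
\item[\rm(ii)] On every problem \eqref{eq:problem} with $f,g_1,g_2$ definable and $\nabla g_2$ Lipschitz, every run has finite length and converges to a critical point.
\item[\rm(iii)] On every problem \eqref{eq:problem} with $f=0$ and with $g_1,g_2$ semialgebraic and having Lipschitz gradients, every run converges.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (i) implies (ii) by Theorem \ref{thm:boundary} and (F2), and (ii) clearly implies (iii). Assume (iii). Proposition \ref{prop:PQ}(ii) and Theorem \ref{thm:cycle}, with $A=0$, show that \eqref{eq:P} holds. In particular $B(0)^2\le\tau(2-\tau)\le1$, and Proposition \ref{prop:one} excludes $B(0)=1$.
\end{proof}

\begin{remark}
Call a rule \emph{admissible} if it satisfies Theorem \ref{thm:exact}(i).
\begin{itemize}
\item[(a)] Since $\tau(2-\tau+2\kappa\lambda)\le(1+\kappa\lambda)^2$, an admissible rule has $B(\lambda)\le(1+\kappa\lambda)/(1+\lambda)$. So a rule is admissible for all $\kappa>0$ exactly when $B(0)<1$ and $B(\lambda)\le1/(1+\lambda)$. In particular, one may take $b_1=0$ and any $b_2\in[0,1)$ in \eqref{eq:LSDE}.
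\item[(b)] The range $\beta\in[0,1)$ of \cite{WCP} does not in general survive the addition of a line search. All constant rules $B\equiv\beta<1$ are admissible if and only if $\kappa\ge1+\lambda_{\max}/2$. Indeed, $\beta\to1$ forces $\tau\to1$, and the resulting condition is $(1+\lambda)^2\le1+2\kappa\lambda$ on $\Lambda$.
\item[(c)] The pointwise bound in (a) is not sufficient, because one $\tau$ must serve all steps. For $\kappa=1$ and $\Lambda=\{0,1\}$, a constant $\beta$ must satisfy $\beta^2\le\tau(2-\tau)$ and $4\beta^2\le\tau(4-\tau)$. The best choice is $\tau=4/3$, so $\beta$ is admissible exactly when $\beta\le2\sqrt2/3$.
\end{itemize}
\end{remark}

\section{Conclusion}\label{sec:concl}

Condition \eqref{eq:P}, together with $B(0)<1$, describes exactly the extrapolation rules for which Algorithm \ref{alg:1} converges on all definable problems with Lipschitz $\nabla g_2$, in every dimension at least two. For both algorithms and the larger class of problems given by (K1)--(K3), the strict form of \eqref{eq:P} is sufficient and \eqref{eq:P} is necessary.

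We have not decided the equality case with $B(0)<1$ for Algorithm \ref{alg:2}, or for Algorithm \ref{alg:1} when $g_2$ is not definable with a Lipschitz gradient. Also undecided are the case $\delta_B=0$ for general weights in Remark \ref{rem:general} and necessity in dimension one. The results identify the rules that converge, and make no claim about which of them is fastest on a given problem.

\end{document}
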